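\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bUp}{\bm{\Upsilon}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
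\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\rme}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ran}{Im}
\DeclareMathOperator{\spn}{span}

\title{One Step Suffices in PnP: A Short Proof of the Recovery Guarantees with the MMSE Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the main recovery theorem of Wolf, Fadili, Guo and He, which bounds the Wasserstein error of the Plug-and-Play (PnP) forward-backward iteration with the empirical MMSE denoiser. Under their conditioning hypothesis, the previous iterate changes the weights of the denoiser by at most an absolute factor. Every iterate can therefore be estimated directly. The proof needs no Jacobian of the denoiser, no contraction argument and no theorem on the Wasserstein convergence of empirical measures. The resulting bound holds from the first iteration on and stays finite as the contraction parameter tends to one. The same argument gives the pointwise and high-probability guarantees.
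\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem statement and literature overview}

Consider a random signal $\bX$ with law $\mu$ on a set $\cX\subset\R^n$, a matrix $A\in\R^{m\times n}$ and a noise vector $\bE$. The task is to estimate a realization $\bx$ of $\bX$ from
\begin{equation}\label{eq:model}
\by=A\bx+\be,
\end{equation}
where $\be$ is a realization of $\bE$.

\begin{assumption}\label{a:noise}
$\bE\sim\cN(0,\Sigma_{\bE})$ is independent of $\bX$.
\end{assumption}

PnP methods \cite{VBW} alternate a step towards the data with a denoiser $\hD$. For a matrix $B\in\R^{n\times m}$ and a step size $\gamma>0$, the forward-backward version is
\begin{equation}\label{eq:pnp}
\bx_{k}=\hD\big(\bx_{k-1}+\gamma B(\by-A\bx_{k-1})\big)
=\hD\big(\bx+(I_n-\gamma BA)(\bx_{k-1}-\bx)+\gamma B\be\big).
\end{equation}
The convergence of PnP with minimum mean square error (MMSE) denoisers is studied, for instance, in \cite{Xu,PP,Hurault}. Recovery bounds under a restricted eigenvalue condition appear in \cite{Liu}. Wolf, Fadili, Guo and He \cite{WFGH} take for $\hD$ the MMSE denoiser of an empirical prior. Their main recovery theorem \cite[Theorem~3.6]{WFGH} bounds the Wasserstein distance between $\mu$ and the law of the $k$-th iterate. It is accompanied by a pointwise bound \cite[Theorem~3.2]{WFGH} and a high-probability bound \cite[Proposition~3.9]{WFGH}.

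\subsection{Contributions}

We prove these guarantees without following the error from one iteration to the next. The argument uses a single length $\delta$, defined in \eqref{eq:delta}, and has three parts.
\begin{itemize}
\item Moving the input of $\hD$ by at most $5\delta$ changes each of its weights by a bounded factor. The denoising error therefore stays at the noise level, even for the worst such move (Section~\ref{sec:properties}).
\item The conditioning hypothesis of \cite{WFGH} forces the term $(I_n-\gamma BA)(\bx_{k-1}-\bx)$ in \eqref{eq:pnp} to have norm at most $3\delta$ for every $k\ge1$ (Lemma~\ref{lem:forward}).
\item Outside an event of controlled probability, one can replace the signal by a sample point, and the observation noise by the noise of the denoiser, at a cost of $\delta$ each (Section~\ref{sec:mainproof}).
\end{itemize}
The bounds of \cite{WFGH} contain a parameter $q<1$, a transient term and a factor $(1-q^k)/(1-q)$. Ours need only $q\le1$ and contain neither the term nor the factor. In exchange, the noise terms of the Wasserstein bound carry explicit absolute constants, which we have not optimized.

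\subsection{Relation to prior work}

The only earlier proof that we know is the one in \cite{WFGH}. It obtains a Lipschitz constant from the Jacobian of $\hD$, combines it with a contraction estimate on tangent cones, and iterates a four-term error decomposition. The terms are then bounded using MMSE optimality, Gelbrich's formula \cite{Gelbrich} and the multiscale transport bound of Boissard and Le~Gouic \cite[Corollary~1.2]{BLG}. From \cite{WFGH} we keep the setting, the idea of comparing the input of $\hD$ with a noisy sample point, and the separate treatment of nearest sample points in the pointwise bound.

Our tools are individually familiar. The weight comparison is the computation behind the exponential mechanism of McSherry and Talwar \cite{MT}. Jalal, Karmalkar, Dimakis and Price \cite{JKDP} handle a mismatched prior in posterior sampling by discarding a small event and bounding a likelihood ratio on the rest; see also \cite{AH}. Our histogram coupling is one level of the construction in \cite{Dudley,BLG}, and our Gaussian coupling is classical \cite{OP,Gelbrich}. What we add is the observation that the hypothesis of \cite{WFGH} places every iteration within reach of the weight comparison, and that one histogram at the same scale gives the full sampling rate.

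\subsection*{Notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\Sigma^+$ for the pseudo-inverse of $\Sigma$, and $[N]=\{1,\dots,N\}$. The support of $\mu$ is $\cS$, its convex hull is $\cC$, and $T_\cC(\bx)=\overline{\R_+(\cC-\bx)}$ is the tangent cone at $\bx\in\cC$. The Wasserstein distance $\cW_2$ of two laws is the infimum of $(\Ex\norm{\bm U-\bm U'}^2)^{1/2}$ over their couplings $(\bm U,\bm U')$.

\section{The MMSE denoiser}

\begin{assumption}\label{a:compact}
$\cX$ is compact, and $\norm{\bx}\le M$ for all $\bx\in\cX$.
\end{assumption}

We exclude the trivial case where $\cS$ is a point, and set $\Delta=\diam(\cX)\le2M$. The denoiser is designed for a possibly degenerate noise $\bUp\sim\cN(0,\Sigma)$.

\begin{assumption}\label{a:V}
$\cS$ is contained in $V:=\ran(\Sigma)$.
\end{assumption}

Let $r=\dim V$, and let $\lambda$ and $\Lambda$ be the smallest and largest nonzero eigenvalues of $\Sigma$. On $V$, the vector $\bUp$ has a density $\phi(\bz)\propto\exp(-\frac12\dotp{\bz}{\Sigma^+\bz})$. Let $\cD_N=(\bx^1,\dots,\bx^N)$ be an i.i.d.\ sample from $\mu$, independent of $(\bX,\bE)$, with empirical measure $\mu^N$. The MMSE denoiser for the prior $\mu^N$ is
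\begin{equation}\label{eq:denoiser}
\hD(\bz)=\sum_{i=1}^N w_i(\bz)\,\bx^i,\qquad
w_i(\bz)=\frac{\phi(\bz-\bx^i)}{\sum_{j=1}^N\phi(\bz-\bx^j)},\qquad \bz\in V.
\end{equation}
Its values lie in $\cC$. We set
\begin{equation}\label{eq:delta}
L=\frac{M^2}{\lambda},\qquad \delta=\frac{\lambda}{M}=\frac{M}{L},\qquad\text{so that}\quad \frac{\Delta}{\delta}\le 2L.
\end{equation}

\section{Main results}

\subsection{Main assumptions}

\begin{assumption}\label{a:B}
$\ran(B)\subset V$, and $BA$ is symmetric, positive semidefinite and nonzero.
\end{assumption}

The iteration \eqref{eq:pnp} is then well defined and stays in $\cC$ whenever $\bx_0\in\cC$. The conical condition numbers of \cite{WFGH} are
\[
\kappa(\bx)=\frac{\norm{BA}}{\min\{\norm{BA\bu}:\bu\in T_\cC(\bx),\ \norm{\bu}=1\}},\qquad
\widetilde\kappa=\sup_{\bx\in\cS}\kappa(\bx).
\]
We take $\kappa=\kappa(\bx)$ in the pointwise bound and $\kappa=\widetilde\kappa$ in the Wasserstein bounds.

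\begin{assumption}\label{a:cond}
$\kappa<\infty$, the step size is $\gamma=(\kappa\norm{BA})^{-1}$, and $q:=L\sqrt{1-\kappa^{-2}}\le1$.
\end{assumption}

This follows from the hypotheses of \cite{WFGH}, where the step size is the same. Their pointwise theorem assumes $\ker(BA)\cap T_\cC(\bx)=\{0\}$, so $\kappa(\bx)<\infty$. Their Wasserstein theorem assumes that $BA$ is injective on $\spn(\cC-\cC)$. This subspace contains all the tangent cones, so $\widetilde\kappa<\infty$. Finally, they require $L\le1$ or $\kappa<(1-L^{-2})^{-1/2}$, which amounts to $q<1$.

\subsection{Recovery guarantees for PnP with the MMSE}

\subsubsection{Pointwise recovery error bound}

For $\bx\in\cC$, put $d_i=\dotp{\bx-\bx^i}{\Sigma^+(\bx-\bx^i)}$. Let $g>0$ be the difference between the two smallest distinct values among the $d_i$, with $g=\infty$ if they all coincide.

\begin{theorem}\label{thm:pointwise}
Suppose that \ref{a:compact}--\ref{a:cond} hold with $\kappa=\kappa(\bx)$, and that $\bx,\bx_0\in\cC$. Then, for every $k\ge1$,
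\begin{equation}\label{eq:pointwise}
\norm{\bx_k-\bx}\le L\gamma\norm{B\be}+\frac{2M(N-1)}{1+\rme^{g/2-10}}+\sqrt{\frac{\Lambda}{\lambda}}\,\dist(\bx,\cD_N).
\end{equation}
\end{theorem}

\begin{remark}
The middle term equals $2M(N-1)\rme^{-\epsilon/(2\Lambda)}$ for $\epsilon=2\Lambda\log(1+\rme^{g/2-10})>0$. Hence \eqref{eq:pointwise} gives the first estimate of \cite[Theorem~3.2]{WFGH} for $k\ge1$, without its transient term and its factor $(1-q^k)/(1-q)$. That theorem only asserts that some $\epsilon>0$ exists. We give its value because, for $N\ge3$, a small $\epsilon$ makes the middle term exceed $2M$, and then both estimates of that theorem hold trivially.

The second estimate there bounds $\dist(\bx,\cD_N)$ when $\mu$ has a density bounded below. Its proof uses that small balls of radius $t$ around $\bx$ have mass at least $ct^r$, which is true at interior points of $\cS$ in $V$ but can fail at a cusp. Under this ball condition, $\Pr(\dist(\bx,\cD_N)>t)\le\exp(-cNt^r)$. So, for large $N$, the distance in \eqref{eq:pointwise} is at most $(2\log N/(cN))^{1/r}$ with probability at least $1-N^{-2}$.
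\end{remark}

\subsubsection{Wasserstein recovery error bound}

Let $\bX_k$ be the iterates \eqref{eq:pnp} for the data $A\bX+\bE$. The starting point $\bX_0$ takes values in $\cC$ and, given $\cD_N$, is independent of $(\bX,\bE)$. The choice in \cite{WFGH} is $\bX_0\sim\mu^N$. Let $\widehat\mu_k^N$ be the law of $\bX_k$ given $\cD_N$. Since $(\bX_k,\bX)$ is a coupling,
\begin{equation}\label{eq:EN}
\sup_{k\ge1}\cW_2(\widehat\mu^N_k,\mu)\le\cE_N:=\Big(\Ex\Big[\sup_{k\ge1}\norm{\bX_k-\bX}^2\,\Big|\,\cD_N\Big]\Big)^{1/2}.
\end{equation}
The mismatch between $\gamma B\bE$ and $\bUp$ is measured by the Bures distance of their covariances,
\[
b=\Big(\tr\Gamma+\tr\Sigma-2\tr\big[(\Sigma^{1/2}\Gamma\Sigma^{1/2})^{1/2}\big]\Big)^{1/2},\qquad \Gamma=\gamma^2B\Sigma_{\bE}B^\top .
\]
The Minkowski dimension $d_{\mathrm M}(\mu)$ is the infimum of the upper box dimensions of sets of full measure. It equals the upper box dimension of $\cS$, since the closure of any such set contains $\cS$. Thus, for $s>d_{\mathrm M}(\mu)$, there is $K<\infty$ such that, for every $t>0$,
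\begin{equation}\label{eq:cover}
\cS\text{ is covered by at most }K(1+\Delta/t)^s\text{ closed balls of diameter }t.
\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that \ref{a:noise}--\ref{a:cond} hold with $\kappa=\widetilde\kappa$. Let $s\ge4$ satisfy $s>d_{\mathrm M}(\mu)$, and let $K$ be as in \eqref{eq:cover}. Then, for every $N\ge1$,
\begin{equation}\label{eq:main}
\Ex\,\cE_N\le\rho_N:=2Lb+151\sqrt{\tr\Sigma}+K^{1/s}(1+2L)\,\Delta N^{-1/s}.
\end{equation}
In particular, if $q<1$, then for every $k\ge1$,
\begin{equation}\label{eq:source}
\Ex\,\cW_2(\widehat\mu_k^N,\mu)\lesssim q^{k+1}\sqrt{\Ex\norm{\bX_0-\bX}^2}
+\frac{1-q^k}{1-q}\Big[Lb+\sqrt{r\Lambda}+(1+L)\Delta N^{-1/s}\Big],
\end{equation}
with implied constant $\max\{151,2K^{1/s}\}$.
\end{theorem}

Estimate \eqref{eq:source} is \cite[Theorem~3.6]{WFGH}, which is stated for $s>d_{\mathrm M}(\mu)\ge4$. The constant there also depends on a covering constant, through \cite[Corollary~1.2]{BLG}. The next statement gives \cite[Proposition~3.9]{WFGH}, whose range $s>2d_{\mathrm M}(\mu)\ge4$ is contained in ours.

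\begin{proposition}\label{prop:hp}
Under the assumptions of Theorem~\ref{thm:main}, $\cE_N\le\rho_N+\Delta N^{-1/s}$ with probability at least $1-\exp(-2N^{1-4/s})$ over $\cD_N$.
\end{proposition}

\begin{remark}
Two details of \cite{WFGH} matter for the comparison.
\begin{enumerate}
\item[(i)] The restriction $k\ge1$ in \eqref{eq:source} is necessary. For $k=0$ and $A=B=I_n$ the right-hand side vanishes, while $\mu^N\neq\mu$ in general. The recursion in \cite{WFGH} yields $q^k$ in place of $q^{k+1}$. With that exponent, the case $k=0$ follows from the definition of $\cW_2$ and Jensen's inequality.
\item[(ii)] The proof in \cite{WFGH} uses $\norm{(I_n-\gamma BA)\bu}^2\le(1-\kappa^{-2})\norm{\bu}^2$ on the tangent cone, which can fail. Take $BA=\operatorname{diag}(1,0)$ and the cone spanned by $\bu=(t,\sqrt{1-t^2})$, where $0<t<1$. Then $\gamma=\kappa^{-1}=t$, and the left-hand side is $1-t^2+t^2(1-t)^2$. The inequality is true with an extra factor $2$; see \eqref{eq:forward}. This factor is harmless in our argument because we do not iterate.
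\end{enumerate}
\end{remark}

\section{Properties of the MMSE denoiser}\label{sec:properties}

The sample is fixed in this section.

\begin{lemma}\label{lem:weights}
Suppose that \ref{a:compact}--\ref{a:V} hold. For $\bz,\bh\in V$ with $\norm{\bh}\le5\delta$ and $i,j\in[N]$,
\[
\frac{w_i(\bz+\bh)}{w_j(\bz+\bh)}\le\rme^{10}\,\frac{w_i(\bz)}{w_j(\bz)}
\qquad\text{and}\qquad w_i(\bz+\bh)\le\rme^{10}\,w_i(\bz).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:denoiser}, the shift by $\bh$ multiplies $w_i/w_j$ by $\exp\dotp{\bx^i-\bx^j}{\Sigma^+\bh}$. The exponent is at most $2M\cdot5\delta/\lambda=10$, which proves the first inequality. For the second, clear the denominators in the first and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:robust}
Suppose that \ref{a:compact}--\ref{a:V} hold. Let $\bZ=\bX'+\bUp$, where $\bX'\sim\mu^N$ and $\bUp\sim\cN(0,\Sigma)$ are independent. Then
\[
R(\bz):=\max_{\bh\in V,\ \norm{\bh}\le5\delta}\norm{\hD(\bz+\bh)-\bz}
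\qquad\text{satisfies}\qquad \Ex\,R(\bZ)^2\le\rme^{10}\tr\Sigma .
\]
\end{lemma}

\begin{proof}
Convexity of the squared norm and Lemma~\ref{lem:weights} give $R(\bz)^2\le\rme^{10}\sum_iw_i(\bz)\norm{\bx^i-\bz}^2$. The density of $\bZ$ on $V$ is $\frac1N\sum_j\phi(\bz-\bx^j)$, and it cancels the denominator of $w_i$. Hence
\[
\Ex\,R(\bZ)^2\le\frac{\rme^{10}}{N}\sum_{i=1}^N\int_V\norm{\bz-\bx^i}^2\phi(\bz-\bx^i)\,d\bz=\rme^{10}\tr\Sigma.\qedhere
\]
\end{proof}

\section{Proofs of the main results}

The conditioning hypothesis enters only through the following lemma.

\begin{lemma}\label{lem:forward}
Suppose that \ref{a:compact}--\ref{a:cond} hold. If $\bx,\bv\in\cC$ and $\kappa(\bx)\le\kappa$, then $\norm{(I_n-\gamma BA)(\bv-\bx)}\le3\delta$.
\end{lemma}

\begin{proof}
Put $\bu=\bv-\bx\in T_\cC(\bx)$, $t=\kappa^{-1}\in(0,1]$ and $H=BA/\norm{BA}$. Then $\gamma BA=tH$ and $\norm{H\bu}\ge t\norm{\bu}$. As $H$ is symmetric with spectrum in $[0,1]$, we have $\dotp{H\bu}{\bu}\ge\norm{H\bu}^2$. Since $2t-t^2\ge t^2$,
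\begin{equation}\label{eq:forward}
\norm{\bu-tH\bu}^2\le\norm{\bu}^2-(2t-t^2)\norm{H\bu}^2\le(1-t^4)\norm{\bu}^2\le2(1-t^2)\norm{\bu}^2 .
\end{equation}
Now $1-t^2=q^2/L^2\le L^{-2}$ and $\norm{\bu}\le2M$, so the right-hand side is at most $8\delta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pointwise}}

If $\gamma\norm{B\be}\ge2\delta$, then $\norm{\bx_k-\bx}\le2M\le L\gamma\norm{B\be}$. Otherwise, \eqref{eq:pnp} and Lemma~\ref{lem:forward} show that $\bx_k=\hD(\bx+\bh)$ with $\bh\in V$ and $\norm{\bh}\le5\delta$. Writing $w_i=w_i(\bx+\bh)$, we have
\[
\norm{\bx_k-\bx}\le\sum_{i=1}^Nw_i\norm{\bx^i-\bx}.
\]
If $d_j$ is minimal, then $\norm{\bx^j-\bx}^2\le\Lambda d_j\le(\Lambda/\lambda)\dist(\bx,\cD_N)^2$. Such indices together contribute at most the last term of \eqref{eq:pointwise}. Fix one of them, $j$. For each of the at most $N-1$ indices $i$ with $d_i>d_j$, Lemma~\ref{lem:weights} gives $w_j\ge\rme^{g/2-10}w_i$. As $w_i+w_j\le1$, the index $i$ contributes at most $2M/(1+\rme^{g/2-10})$.\qed

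\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\paragraph{One histogram.}
By \eqref{eq:cover} and \eqref{eq:delta}, $\cS$ has a deterministic partition into $J\le K(1+2L)^s$ Borel cells of diameter at most $\delta$. Let $p_j$ and $\widehat p_j$ be the masses of the $j$-th cell under $\mu$ and $\mu^N$, and let $\tau=\frac12\sum_j|p_j-\widehat p_j|\le1$. Since $\widehat p_j$ has mean $p_j$ and variance at most $p_j/N$, the Cauchy--Schwarz inequality gives $\Ex\,\tau\le\sum_j\sqrt{p_j/N}\le\sqrt{J/N}$. As $s\ge4$,
\begin{equation}\label{eq:tau}
\sqrt{\Ex\,\tau}\le\min\{1,J/N\}^{1/4}\le(J/N)^{1/s}\le K^{1/s}(1+2L)N^{-1/s}.
\end{equation}

\paragraph{Coupling.}
Fix the sample. Draw two cell labels, with laws $p$ and $\widehat p$, that agree with probability $\sum_j\min\{p_j,\widehat p_j\}=1-\tau$. Then draw $\bX$ from $\mu$ and $\bX'$ from $\mu^N$, each conditioned on its cell. This gives $\bX\sim\mu$ and $\bX'\sim\mu^N$ with $\Pr(\norm{\bX-\bX'}>\delta)\le\tau$.

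By the polar decomposition, there is an orthogonal matrix $Q$ with $\Sigma^{1/2}\Gamma^{1/2}Q=(\Sigma^{1/2}\Gamma\Sigma^{1/2})^{1/2}$. For $\bG\sim\cN(0,I_n)$, set $\bUp=\Sigma^{1/2}\bG$ and $\bXi=\Gamma^{1/2}Q\bG$. Then $\bXi$ has the law of $\gamma B\bE$, and expanding the square gives $\Ex\norm{\bXi-\bUp}^2=b^2$.

Take $(\bX,\bX')$, $\bG$ and $\bX_0$ independent. The iterates depend on $\bE$ only through $\gamma B\bE$, so we may run \eqref{eq:pnp} with $\bXi$ in its place without changing $\cE_N$. By Markov's inequality, the event
\[
\Omega=\big\{\norm{\bX-\bX'}\le\delta,\ \norm{\bXi-\bUp}\le\delta\big\}
\qquad\text{satisfies}\qquad \Pr(\Omega^c)\le\tau+b^2/\delta^2 .
\]

\paragraph{All iterates at once.}
With $\bZ=\bX'+\bUp$, the iteration reads
\[
\bX_k=\hD\big(\bZ+(I_n-\gamma BA)(\bX_{k-1}-\bX)+(\bX-\bX')+(\bXi-\bUp)\big).
\]
The three vectors added to $\bZ$ lie in $V$. On $\Omega$ their norms are at most $3\delta$, $\delta$ and $\delta$, the first by Lemma~\ref{lem:forward}. Therefore $\norm{\bX_k-\bZ}\le R(\bZ)$ on $\Omega$ for every $k\ge1$. On $\Omega$ we also have $\norm{\bX-\bX'}^2\le2M\delta=2\lambda\le2\tr\Sigma$. Off $\Omega$, we use $\norm{\bX_k-\bX}\le\diam(\cC)\le\Delta$. Altogether,
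\[
\sup_{k\ge1}\norm{\bX_k-\bX}\le R(\bZ)+\norm{\bUp}+\sqrt{2\tr\Sigma}+\Delta\mathbf 1_{\Omega^c}.
\]
Take $L^2$ norms and apply Lemma~\ref{lem:robust}. Since $\rme^5+1+\sqrt2<151$ and $\Delta/\delta\le2L$, we obtain
\begin{equation}\label{eq:conditional}
\cE_N\le151\sqrt{\tr\Sigma}+2Lb+\Delta\sqrt\tau .
\end{equation}
Averaging over the sample and using $\Ex\sqrt\tau\le\sqrt{\Ex\,\tau}$ with \eqref{eq:tau} proves \eqref{eq:main}. Estimate \eqref{eq:source} follows from \eqref{eq:EN}, because $\tr\Sigma\le r\Lambda$ and $(1-q^k)/(1-q)\ge1$ for $k\ge1$.\qed

\subsection{Proof of Proposition~\ref{prop:hp}}

We use McDiarmid's inequality \cite{McDiarmid}: if a function of $N$ independent variables changes by at most $1/N$ when one variable is changed, then it exceeds its mean by more than $t>0$ with probability at most $\exp(-2Nt^2)$. This applies to $\tau$. With $t=N^{-2/s}$, it gives $\sqrt\tau\le\sqrt{\Ex\,\tau}+N^{-1/s}$ with the stated probability. Insert this and \eqref{eq:tau} into \eqref{eq:conditional}.\qed

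\section{Conclusions and future work}

The MMSE recovery guarantees of \cite{WFGH} follow from a comparison of Gaussian weights and a coupling at the scale $\delta=\lambda/M$. The proof also shows how strong the conditioning hypothesis is, since the first iterate already satisfies the final bound. It would be interesting to obtain recovery bounds when $q$ is large, where further iterations may be essential. Our argument relies on the form \eqref{eq:denoiser}, and it does not address the separate result on neural network denoisers in \cite[Section~3.3]{WFGH}.

\end{document}
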